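# The Worst-Case Strength of Iterated Multi-Row Group Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare rounds of multi-row cuts with rounds of Gomory mixed integer cuts (GMICs). Consider group problems with $m$ rows and polynomially many continuous columns that come in opposite pairs of equal cost. For $k\le m/\log m$ and $t\le m^2$, we prove that $t$ rounds of $k$-row cuts close, in the worst case, a fraction $\sqrt{k+t}/m$ of the integrality gap, up to factors polylogarithmic in $m$. Thus rows and rounds add, and do not multiply. The limitation applies to all cuts valid for $k$-row relaxations, including all facets of the $k$-dimensional mixed integer infinite group problem. It is attained on a rational instance with $32m$ columns. There, closing half of the gap takes $\Omega(m^2/\log^3(2k))$ rounds for every $k\le m/\log m$, although a single $m$-row cut closes all of it. For the same range of $k$, a second instance needs $\Omega(m^2\log(1/\varepsilon)/\log^3(2k))$ rounds to reduce its gap to $\varepsilon\le1/2$.

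## 1 Introduction.

Cutting planes for mixed integer programs are generated in rounds, and most of those in use come from a single row. The group problems of Gomory and Johnson [15, 17] provide cuts from several rows at once. Dey and Richard [14] constructed the first facets of the two-row problem. They showed that no one-row facet improves the continuous coefficients of the GMIC, while their three-gradient facets are not dominated by the GMICs of the two rows. They expected better continuous coefficients to be the main benefit of additional rows. This raises a basic question. If every round may use $k$ rows instead of one, how many rounds are saved?

Earlier work treats either a single round or the exact derivation of a cut. For one round, GMICs can be arbitrarily weaker than two-row cuts [3], and the families of lattice-free sets that approximate corner polyhedra are studied in [1]. Some two-row cuts are never reached by rounds of GMICs [4, 8, 13], although these rounds converge in the limit [12, 21]. Exact derivations by multi-branch disjunctions can require exponentially many branches [10]. For pure integer programs, Bhardwaj and Narayanan [5] recently bounded the split rank by a polynomial in the input length. The closest results on rounds of $k$-row cuts that we know are those of Bodur, Del Pia, Dey, Molinaro and Pokutta [6]. They concern packing and covering integer programs, and give lower bounds that are logarithmic in the integrality gap.

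We answer the question in the worst case, for the group problems described in the abstract. For $k\le m/\log m$ and $t\le m^2$, the fraction of the gap that $t$ rounds of $k$-row cuts are sure to close lies between

$$c\,\frac{\sqrt{k+t}}{m\log m}\qquad\text{and}\qquad C\log^{3/2}(2k)\,\frac{\sqrt{k+t}}{m}.$$

The left bound needs only GMICs and one $k$-row cut. The right bound is the main result, and it allows every $k$-row cut in every round. One might expect $\sqrt{kt}$ in place of $\sqrt{k+t}$, since $k$ rows are worth about $k$ rounds of GMICs at the start. We show that this advantage can be collected only once.

In §2 we define the cuts and their closures. In §3 we prove the guarantee, Theorem 6, which builds on the transference arguments of Håstad [16] and Banaszczyk [2]. In §4 we choose a lattice whose dual has no dense sublattice. In §5 we prove Proposition 11, our main tool. It shows that a point satisfies all $k$-row cuts if it is the center of suitable small discs in the current relaxation, whose radius is almost independent of $k$. In §6 we construct the hard instance and prove Theorem 13 and Corollary 14. In §7 we show that the slow progress can persist forever. We end in §8 with open questions.

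## 2 The group problem and its closures.

In this section we fix the model. Throughout, $c$ and $C$ are positive absolute constants, logarithms are natural, and $|\cdot|$ is the Euclidean norm. Let $P$ be a polyhedron of points $(x,s)\in\mathbb R^m\times\mathbb R^n$. A point of $P$ is *feasible* if $x\in\mathbb Z^m$. We write $X$ for the set of $x$-parts of feasible points.

**Definition 1 ($k$-row cut)** *Let $R\subseteq P$ be a convex set containing the feasible points. Choose affine functions $\sigma_1,\dots,\sigma_N$ of $(x,s)$ and $k$ equations*

$$Mx+\sum_j v_j\sigma_j=b \tag{1}$$

*that hold on $R$, where $M\in\mathbb R^{k\times m}$ and $v_j,b\in\mathbb R^k$. Now regard the $\sigma_j$ as independent variables. A $k$-row cut for $R$ is an inequality $\alpha\cdot x+\sum_j\gamma_j\sigma_j\ge\beta$ that holds for all solutions of (1) with $x\in X$ and $\sigma_j\in\sigma_j(R)$ for all $j$.*

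We put $P_k^0=P$, and let $P_k^{t+1}$ be the set of points of $P_k^t$ that satisfy all $k$-row cuts for $P_k^t$.

This definition is deliberately generous. The $\sigma_j$ may be variables, or slacks of constraints and of earlier cuts. Equations (1) may be any $k$ combinations of rows of any tableau. All bounds on the individual $\sigma_j$ are kept, and so is all information on the integer variables. An integer nonbasic variable is an affine function of $x$ with values in $\mathbb Z_+$ on $X$. Hence every valid inequality of the $k$-dimensional mixed integer infinite group problem gives a $k$-row cut, whatever its integer and continuous coefficients.

**Definition 2 (GMIC)** *Let $y\cdot x+\sum_jv_j\sigma_j=b$ hold on $R$, with $y\in\mathbb Z^m$ and $\sigma_j\ge0$ on $R$. If $b$ has fractional part $f>0$, the GMIC of this row is*

$$\sum_j\max\Big\{\frac{v_j}{f},\frac{-v_j}{1-f}\Big\}\sigma_j\ge1 .$$

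Let $G^t$ be the result of $t$ rounds of all GMICs. For rational polyhedra this is the $t$-th split closure [20]. Clearly $P_k^t\subseteq G^t$.

**Definition 3 (Symmetric group problem)** *Let $m\ge2$ and $r\notin\mathbb Z^m$. Let $W$ have rank $m$ and columns $w_1,\dots,w_n$ that come in opposite pairs. The associated symmetric group problem is*

$$z^*=\min\{\mathbf 1\cdot s:\ x+Ws=r,\ s\ge0,\ x\in\mathbb Z^m\}. \tag{2}$$

Here $P$ is the linear relaxation of (2), and positive costs have been absorbed by scaling the columns. Let $z_{k,t}$ and $z^G_t$ be the minima of $\mathbf 1\cdot s$ over $P_k^t$ and $G^t$. The linear relaxation has value $0$, so $z_{k,t}/z^*$ is the fraction of the gap that is closed. Note that $z_{m,1}=z^*$.

We often change coordinates so that $\mathbb Z^m$ becomes a lattice $L$. Integer combinations of rows then correspond to vectors of the dual lattice $L^*$. For a countable set $S$ put $\mathcal N(S)=\sum_{v\in S}e^{-\pi|v|^2}$. We use the following facts; see [2].

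**Proposition 4** *Let $\Lambda\subset\mathbb R^m$ be a lattice of rank $m$, and let $q,a\in\mathbb R^m$.*

1. *$\mathcal N(\Lambda-q)=(\det\Lambda)^{-1}\sum_{y\in\Lambda^*}e^{-\pi|y|^2}\cos(2\pi y\cdot q)$. In particular, $\mathcal N(\Lambda-q)\le\mathcal N(\Lambda)$.*
2. *The points of $\Lambda-q$ of norm greater than $\sqrt m$ contribute at most $2\cdot4^{-m}\mathcal N(\Lambda)$ to $\mathcal N(\Lambda-q)$.*
3. *$\sum_{v\in\Lambda-q}e^{-\pi|v|^2+a\cdot v}=e^{|a|^2/4\pi}\,\mathcal N(\Lambda-q-a/2\pi)$.* □

## 3 What the cuts always achieve.

In this section we bound the strength of the cuts from below. We scale the columns of (2) so that $z^*=1$. We put $K=\operatorname{conv}\{w_1,\dots,w_n\}$ and $A=3m\sqrt{\log n}$. Note that $n\ge4$.

**Lemma 5** *There is a random vector $y\in\mathbb Z^m$ that always satisfies $|y\cdot w_j|\le A$ for all $j$, and has the following property. For each $x_0\in r-\frac12K$, the fractional part of $y\cdot x_0$ lies in $[\frac16,\frac56]$ with probability at least $\frac18$.*

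**Proof:** By John's theorem we may choose coordinates in which $K$ lies in the unit ball and contains the ball of radius $1/\sqrt m$. Draw $y\in L^*$ with probability proportional to $e^{-\pi|y|^2/9m^2}$.

Since $z^*=1$, the point $x_0$ has distance at least $1/(2\sqrt m)$ from $L$. By parts 1 and 2 of Proposition 4,

$$\mathbb E\cos(2\pi y\cdot x_0)=\frac{\mathcal N(3m(L-x_0))}{\mathcal N(3mL)}\le\frac18 .$$

Hence $\cos(2\pi y\cdot x_0)\le\frac12$ with probability at least $\frac14$.

Parts 1 and 3 and Markov's inequality give $\Pr(|y\cdot w_j|>3m\lambda)\le2e^{-\pi\lambda^2}$. So $\max_j|y\cdot w_j|>A$ has probability at most $2n^{1-\pi}\le\frac18$. Condition on the complement of this event. □

**Theorem 6** *Every symmetric group problem satisfies, for all $k,t\ge1$,*

$$z_t^G\ge c\min\Big\{1,\frac{\sqrt t}{m\log n}\Big\}z^*,\qquad z_{k,1}\ge c\min\Big\{1,\frac{\sqrt k}{m\log n}\Big\}z^*.$$

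*The second bound is attained by one cut from $k$ integer combinations of the rows of (2).*

**Proof:** *Step 1: rounds.* We use the usual exponential smoothing of a maximum. Put

$$\lambda=4\log n,\qquad \Phi(\xi)=\frac1\lambda\log\sum_je^{\lambda\xi\cdot w_j},\qquad\theta=\min\Big\{\frac12,\frac{\sqrt t}{6A\sqrt\lambda}\Big\}.$$

Then $\Phi(\xi)\ge\max_j\xi\cdot w_j\ge0$ and $\nabla\Phi(\xi)\in K$. We claim that, for $0\le i\le t$ and every $\xi$ with $\max_j\xi\cdot w_j\le1$,

$$g_{i,\xi}:=\mathbf 1\cdot s-\xi\cdot Ws+\theta\Phi(\xi)-\frac{i\theta}{2t}\ge0\quad\text{on }G^i. \tag{3}$$

This follows from $s\ge0$ if $i=0$ or $\Phi(\xi)\ge\frac12$.

Assume (3) for some $i<t$, and let $\Phi(\xi)<\frac12$. Apply Lemma 5 to $x_0=r-\theta\nabla\Phi(\xi)$, and fix a vector $y$ for which the stated event occurs. Put $\alpha=1/(6\theta\lambda A^2)$ and $\delta=\theta\lambda\alpha^2A^2/2$. Since $\theta\lambda A\ge\frac13$, we have $\alpha A\le\frac12$. So (3) applies to $\xi\pm\alpha y$. Hoeffding's lemma gives

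$$\theta\Phi(\xi\pm\alpha y)\le\theta\Phi(\xi)\pm\alpha y\cdot(r-x_0)+\delta .$$

Using $Ws=r-x$, we conclude that

$$\sigma_\pm:=g_{i,\xi}+\delta\pm\alpha y\cdot(x-x_0)\ge0\quad\text{on }G^i .$$

These two slacks satisfy the row $y\cdot x+(\sigma_--\sigma_+)/2\alpha=y\cdot x_0$. Its GMIC implies $(\sigma_++\sigma_-)/2\ge\alpha/6$. Therefore, on $G^{i+1}$,

$$g_{i,\xi}\ge\frac\alpha6-\delta=\frac1{72\theta\lambda A^2}\ge\frac\theta{2t}.$$

This proves (3). Taking $i=t$ and $\xi=0$ gives $z_t^G\ge\theta/4$.

*Step 2: rows.* If $k<65\log n$, apply Lemma 5 to $x_0=r$. The GMIC of the resulting row gives $\mathbf 1\cdot s\ge1/(6A)$, which is enough.

Otherwise put $q=\lfloor k/(65\log n)\rfloor$ and $\theta=\min\{\frac12,\sqrt q/(25A)\}$. Let $Y$ have $k$ independent rows distributed as in Lemma 5. Consider the at most $n^q$ points $u'$ that equal $\theta$ times an average of $q$ columns. For each of them, Chernoff's bound shows that

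$$\operatorname{dist}(Y(r-u'),\mathbb Z^k)\ge\sqrt k/24 \tag{4}$$

except with probability $e^{-k/64}$. Hence some $Y$ satisfies (4) for all $u'$.

We now use Maurey's sampling argument [22]. Write any $u\in\theta K$ as $\theta$ times a convex combination of columns, and sample $q$ columns with these weights. The resulting $u'$ satisfies $\mathbb E|Y(u-u')|^2\le\theta^2kA^2/q\le k/625$. By (4), $Y(r-u)\notin\mathbb Z^k$. Thus $\mathbf 1\cdot s\ge\theta$ is valid for the relaxation $Yx+YWs=Yr$. □

Some restriction such as symmetry is needed here. Without it, the ratio $z_1^G/z^*$ can be arbitrarily small already for $m=2$; see [3].

## 4 Lattice points near a subspace.

In this section we find a lattice on which any $\ell$ linear equations can be met very accurately. From now on, $m$ exceeds a suitable absolute constant. We use two published results. The first is due to Thunder [24]; see also Kim [18, Theorem 3]. The second is the reverse Minkowski theorem of Regev and Stephens-Davidowitz [23].

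**Proposition 7**

1. *Let $L\subset\mathbb R^m$ be a Haar-random lattice of determinant $1$, and let $1\le j<m$. The expected number of its primitive sublattices of rank $j$ and determinant at most $H$ is*
$$\frac{H^m}m\binom mj\prod_{i=1}^j\frac{V_{m-i+1}\,\zeta(i)}{V_i\,\zeta(m-i+1)}.$$
*Here $V_i$ is the volume of the unit ball of $\mathbb R^i$, and $\zeta(1)$ is read as $1$.*
2. *There is a constant $C_0\ge1$ with the following property. If $\Lambda$ has rank at most $\ell$ and all its sublattices have determinant at least $1$, then $\mathcal N(C_0\log(2\ell)\Lambda)\le\frac32$.* □

**Lemma 8** *There is a lattice $L\subset\mathbb R^m$ of determinant $1$ such that, for $1\le j\le m$, every sublattice of rank $j$ of $L$ or of $L^*$ has determinant at least $D_j^{\,j}$, where $D_j=\frac1{40}m^{(m-j)/2m}$.*

**Proof:** The case $j=m$ is clear. For $i\le m$ we have

$$m^{-i/2}\le V_i\le(2\pi e/i)^{i/2}\le5^mm^{-i/2}.$$

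Also $\prod_{i\ge2}\zeta(i)<3$. With $H=D_j^{\,j}$, the expectation in Proposition 7 is therefore at most

$$3\cdot2^m\cdot5^{mj}m^{-j(m-j)/2}H^m\le3\cdot4^{-mj}.$$

The dual of a Haar-random lattice is Haar-random. Summing over $j$ and over both lattices gives less than $1$. □

We fix such a lattice $L$ and put

$$\eta_\ell=C_0\log(2\ell)/D_\ell,\qquad\omega=(40m)^{m+2}.$$

Note that $m^{-1/2}\le\eta_\ell\le\omega$.

**Proposition 9** *Let $F$ be a subspace of dimension at most $\ell$, where $1\le\ell\le m$, and let $q\in\mathbb R^m$. There is a random point $Z\in L$ such that $|Z-q|\le\omega\sqrt m$ with probability at least $\frac34$, and*

$$\Pr\big(a\cdot(Z-q)\ge\lambda\eta_\ell\big)\le7e^{-\pi\lambda^2}$$

*for every unit vector $a\in F$ and every $\lambda\ge0$.*

**Proof:** Let $T$ be the linear map that multiplies $F$ by $\eta_\ell$ and $F^\perp$ by $\omega$.

We first show that the vectors $y\in L^*$ with $|Ty|\le\sqrt m$ span a space of dimension at most $\ell$. Suppose that $y_0,\dots,y_\ell$ are independent vectors of this kind, so that $\ell<m$. Each has length at most $m$ and distance at most $\sqrt m/\omega$ from $F$. Their projections on $F$ are dependent. Replacing the vectors by their projections one at a time gives

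$$|y_0\wedge\dots\wedge y_\ell|\le(\ell+1)m^\ell\sqrt m/\omega<40^{-m}.$$

This contradicts Lemma 8.

So these vectors lie in a sublattice $\Lambda\subseteq L^*$ of rank at most $\ell$. By Lemma 8, part 2 of Proposition 7 applies to $\Lambda/D_\ell$. Thus $\mathcal N(T\Lambda)\le\mathcal N(\eta_\ell\Lambda)\le\frac32$. Part 2 of Proposition 4 bounds the remaining vectors:

$$\mathcal N(TL^*)\le\tfrac32+2\cdot4^{-m}\mathcal N(TL^*).$$

Hence $\mathcal N(TL^*)\le\frac74$. Part 1 of Proposition 4 now gives

$$\tfrac14\det T\le\mathcal N(T^{-1}(L-q'))\le\tfrac74\det T\quad\text{for all }q'. \tag{5}$$

Draw $Z\in L$ with probability proportional to $e^{-\pi|T^{-1}(Z-q)|^2}$. By (5) and part 2 of Proposition 4, the event $|Z-q|>\omega\sqrt m$ has probability at most $14\cdot4^{-m}$. By (5) and part 3,

$$\mathbb E\,e^{a\cdot(Z-q)}\le7e^{\eta_\ell^2|a|^2/4\pi}\quad\text{for all }a\in F .$$

The tail bound follows from Markov's inequality. □

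## 5 Verifying that a point survives a round.

In this section we give a sufficient condition for a point to satisfy all $k$-row cuts. Conditions of this type are the standard route to lower bounds on rank [7, 8].

Moving the point inside $R$ until $k$ equations can be met by a lattice point may take a step of length about $\eta_k\sqrt k$. However, a $k$-row relaxation does not see whether the new values of the $\sigma_j$ come from a point of $R$. We may therefore move each $\sigma_j$ separately, and this replaces $\sqrt k$ by $\sqrt{\log k}$. The next lemma makes this precise. Its use of an Auerbach basis is familiar from $\ell_1$ sampling [9].

**Lemma 10** *Let $g_1,\dots,g_N\in\mathbb R^d$ and $\eta>0$. Let $\tau_1,\dots,\tau_N$ be random variables, not necessarily independent, with*

$$\Pr(|\tau_j|\ge(2+\lambda)\eta)\le14e^{-\pi\lambda^2}\quad\text{for all }\lambda\ge0 .$$

*With probability at least $\frac12$, there are numbers $\delta_j$ such that*

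$$\sum_j\delta_jg_j=\sum_j\tau_jg_j,\qquad\max_j|\delta_j|\le\big(4+\sqrt{\log(7d)}\big)\eta .$$

**Proof:** On the span of the $g_j$, let $\|\cdot\|$ be the norm with unit ball $\sum_j[-g_j,g_j]$. Its dual norm is $h(y)=\sum_j|g_j\cdot y|$. Take an Auerbach basis $(y_i)$ for $h$. This means that $h(y_i)=1$, and that every $y$ has coordinates of absolute value at most $h(y)$. Then $\|g_j\|\le\sum_i|g_j\cdot y_i|$. Summing over $j$ gives $\sum_j\|g_j\|\le d$.

Put $\lambda_0=\sqrt{\log(7d)}$ and $h_0=(2+\lambda_0)\eta$. Truncating each $\tau_j$ at $\pm h_0$ shows that

$$\Big\|\sum_j\tau_jg_j\Big\|\le h_0+\sum_j(|\tau_j|-h_0)_+\|g_j\| .$$

Integrating the tail bound gives $\mathbb E(|\tau_j|-h_0)_+\le7\eta e^{-\pi\lambda_0^2}\le\eta/d$. So the last sum has mean at most $\eta$. It is at most $2\eta$ with probability at least $\frac12$. □

For $1\le k\le m$ put $\ell=\min\{k+1,m\}$ and

$$\rho_k=\big(4+\sqrt{\log(7k+7)}\big)\eta_\ell\le C\log^{3/2}(2k)\,\frac{m^{k/2m}}{\sqrt m}. \tag{6}$$

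We write $\Pi_F$ for the orthogonal projection on $F$.

**Proposition 11** *Let the integer variables range over $L$. Let $R$ be as in Definition 1, and let $(\bar x,\bar s)\in R$. Assume that:*

1. *$X$ contains every point of $L$ within distance $2\omega\sqrt m$ of $\bar x$.*
2. *For each subspace $F\subseteq\mathbb R^m$ of dimension at most $k+1$, there is a linear map $u\mapsto(\Delta x(u),\Delta s(u))$ on $F$ such that $\Pi_F\Delta x(u)=u$ and*
$$(\bar x+\Delta x(u),\ \bar s+\Delta s(u))\in R\quad\text{whenever }|u|\le\rho_k .$$

*Then $(\bar x,\bar s)$ satisfies every $k$-row cut for $R$.*

**Proof:** Consider a cut as in Definition 1. Let $F$ be spanned by $\alpha$ and the rows of $M$. On the disc in assumption 2, we can write $\sigma_j=\bar\sigma_j+a_j\cdot u$ with $a_j\in F$. Therefore

$$\big[\bar\sigma_j-\rho_k|a_j|,\ \bar\sigma_j+\rho_k|a_j|\big]\subseteq\sigma_j(R). \tag{7}$$

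Since (1) holds on the disc and $M\Delta x(u)=Mu$,

$$Mu+\sum_jv_j(a_j\cdot u)=0\quad\text{for all }u\in F. \tag{8}$$

Put $e=\alpha+\sum_j\gamma_ja_j\in F$. Apply Proposition 9 with $q=\bar x-2\eta_\ell e/|e|$, or with $q=\bar x$ if $e=0$. Let $u=\Pi_F(Z-\bar x)$. Then $e\cdot u>0$ has probability at most $7e^{-4\pi}<\frac1{100}$. Also $Z\in X$ with probability at least $\frac34$.

Define $\tau_j=a_j\cdot u/|a_j|$, with $\tau_j=0$ if $a_j=0$. Define $g_j=|a_j|(v_j,\gamma_j)\in\mathbb R^{k+1}$. These satisfy the assumptions of Lemma 10 with $\eta=\eta_\ell$. Hence there is an outcome in which $Z\in X$, $e\cdot u\le0$, and the numbers $\delta_j$ of Lemma 10 exist, with $|\delta_j|\le\rho_k$.

Set $\sigma_j'=\bar\sigma_j+|a_j|\delta_j$. By (7), $\sigma_j'\in\sigma_j(R)$. By the choice of the $\delta_j$,

$$\sum_j(\sigma_j'-\bar\sigma_j)(v_j,\gamma_j)=\sum_j(a_j\cdot u)(v_j,\gamma_j). \tag{9}$$

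We have $M(Z-\bar x)=Mu$. So (8) and the first $k$ coordinates of (9) show that $(Z,\sigma')$ solves (1). The cut therefore holds at $(Z,\sigma')$. The last coordinate of (9) now gives

$$\beta\le\alpha\cdot Z+\gamma\cdot\sigma'=\alpha\cdot\bar x+\gamma\cdot\bar\sigma+e\cdot u\le\alpha\cdot\bar x+\gamma\cdot\bar\sigma .$$

This is the cut at $(\bar x,\bar s)$. □

## 6 A family of hard group problems.

In this section we prove the main theorem. We need columns that still span $\mathbb R^m$ well after any one percent of them are removed.

**Construction 12** *Let $p=16m$. Choose $W=(w_1,\dots,w_p)$ with operator norm at most $1$ such that*

$$\sum_{j\in S}(w_j\cdot y)^2\ge\frac{|y|^2}{100}\quad\text{for all }y\text{ and all }S\text{ with }|S|\ge0.99p. \tag{10}$$

*Consider the symmetric group problem*

$$x+W(s^+-s^-)=r,\qquad s^+,s^-\ge0,\qquad x\in L,$$

*where $r$ is chosen so that $z^*\ge m/600$.*

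We check that these choices are possible. A standard Gaussian $m\times N$ matrix with $N\ge m$ has singular values between $\sqrt N-\sqrt m-\lambda$ and $\sqrt N+\sqrt m+\lambda$, except with probability $2e^{-\lambda^2/2}$ [11, Theorem II.13]. Take $\lambda=\sqrt p/2$. At most $e^{0.06p}$ sets $S$ omit exactly $\lfloor p/100\rfloor$ indices. So a Gaussian matrix divided by $2\sqrt p$ has, with high probability, norm at most $0.875$, and all these submatrices have least singular value at least $0.12$. This gives (10) with room to spare.

The polytope $K=\operatorname{conv}\{\pm w_j\}$ is covered by at most $\binom{2p}{m}$ simplices with a vertex at the origin. Each has volume at most $1/m!$. Hence $\operatorname{vol}K\le(32e^2/m)^m$. Since $\det L=1$, we have $z^*>m/500$ for all but a fraction $2^{-m}$ of the right-hand sides modulo $L$.

The data can be made rational. Let $B$ be an LLL-reduced basis of $L$. Since $\det L=1$ and nonzero vectors of $L$ have length at least $\frac1{40}$, both $B$ and $B^{-1}$ have norm $2^{\operatorname{poly}(m)}$. Rounding $B^{-1}W$ to polynomially many bits therefore preserves the conditions on $W$. Then choose $r$ in the fundamental cell of $B$ and round $B^{-1}r$ as well. This preserves $z^*\ge m/600$, because (10) makes $z^*$ a $10\sqrt p$-Lipschitz function of $r$. In the basis $B$ we obtain a problem of the form (2).

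**Theorem 13** *For all large $m$, Construction 12 gives a rational symmetric group problem with $32m$ columns and encoding size polynomial in $m$ such that, for all $1\le k\le m$ and $t\ge1$,*

$$\frac{z_{k,t}}{z^*}\le C\log^{3/2}(2k)\;m^{k/2m}\;\frac{\sqrt{k+t}}m .$$

*The same holds after adding bounds $|x_i|\le U$, for any $U$ above a threshold of size $2^{\operatorname{poly}(m)}$.*

**Proof:** We may assume $t\le m^2$, since the ratio is at most $1$. We work in the coordinates of $L$ and write $s=(s^+,s^-)$. Put

$$\kappa=401\rho_k,\qquad a=10\kappa\sqrt{(k+t)/m},\qquad D(s)=|(a\mathbf 1-s)_+|^2 .$$

For $0\le i\le t$, let $R_i$ be the set of points $(x,s)$ that satisfy the equations, $s\ge0$, and

$$D(s)\le(t-i)\kappa^2,\qquad|x-r|\le(t-i)\kappa .$$

We claim that $R_i\subseteq P_k^i$. The claim suffices. Indeed $(r,a\mathbf 1)\in R_t$, so $z_{k,t}\le32ma$, and the theorem follows from (6) and $z^*\ge m/600$.

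Every lattice point within the bounds on $x$ belongs to $X$. We take $U$ so large that the bounds hold on the ball of radius $m^2\kappa+2\omega\sqrt m$ around $r$, for every $k$. Then $R_0\subseteq P$, and assumption 1 of Proposition 11 holds at all points of $R_0$.

Assume $R_i\subseteq P_k^i$ and let $(\bar x,\bar s)\in R_{i+1}$. Fix a subspace $F$ of dimension at most $k+1$. By Proposition 11, it remains to construct the required disc inside $R_i$. As in discrepancy walks [19], we freeze the coordinates that are close to their bounds.

*Step 1: choosing the coordinates.* Put $g=(a\mathbf 1-\bar s)_+$ and $g_j=g_j^++g_j^-$. Define

$$J_1=\{j:\min(\bar s_j^+,\bar s_j^-)<a/2\},\qquad J_2=\{j:|\Pi_Fw_j|^2>400(k+1)/p\}.$$

Since $D(\bar s)\le t\kappa^2\le ma^2/100$, we have $|J_1|\le m/25=p/400$. Since $\sum_j|\Pi_Fw_j|^2\le k+1$, we have $|J_2|\le p/400$.

Among the other indices, let $J_3$ consist of $\lceil p/400\rceil$ indices with the largest values $g_j$. Let $S$ be the complement of $J_1\cup J_2\cup J_3$. Then $|J_3|\le p/200$ and $|S|\ge0.99p$.

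*Step 2: moving $x$.* By (10), the operator $H=\sum_{j\in S}(\Pi_Fw_j)(\Pi_Fw_j)^T$ on $F$ has eigenvalues at least $\frac1{100}$. For $u\in F$ and $j\in S$ put $\nu_j=\Pi_Fw_j\cdot H^{-1}u$. Then

$$\Pi_F\sum_{j\in S}\nu_jw_j=u,\qquad|\nu|\le10|u|,\qquad|\nu_j|\le2000\,|u|\sqrt{(k+1)/p}.$$

Set $\Delta x=\sum_{j\in S}\nu_jw_j$, and $\Delta s_j^+=-\nu_j$ for $j\in S$.

*Step 3: cancelling the first-order change of $D$.* For $j\in J_3$ set $\Delta s_j^+=\Delta s_j^-=\mu$, where

$$\mu=\sum_{j\in S}g_j^+\nu_j\Big/\sum_{j\in J_3}g_j .$$

If the denominator is zero, then $g$ vanishes on $S$ and we set $\mu=0$. All other entries of $\Delta s$ are zero. The map $u\mapsto(\Delta x,\Delta s)$ is linear, preserves the equations, and satisfies $g\cdot\Delta s=0$. By the choice of $J_3$,

$$|\mu|\le\frac{\sum_j|\nu_j|}{|J_3|}\le\frac{4000|u|}{\sqrt p}.$$

Consequently $|\Delta s|^2=|\nu|^2+2|J_3|\mu^2\le401^2|u|^2$.

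*Step 4: the disc lies in $R_i$.* Let $|u|\le\rho_k$. Each entry of $\Delta s$ has absolute value at most $1000\rho_k\sqrt{(k+1)/m}\le a/2$. Only entries with $\bar s_j^\pm\ge a/2$ move, so $\bar s+\Delta s\ge0$. Next,

$$D(\bar s+\Delta s)\le|g-\Delta s|^2=D(\bar s)+|\Delta s|^2\le(t-i)\kappa^2 .$$

Finally, $|\Delta x|\le|\nu|\le\kappa$. This proves the claim. □

Together, Theorems 6 and 13 give the following.

**Corollary 14** *Let $m$ be large.*

1. *Let $k\le m/\log m$ and $1\le t\le m^2$, and fix $d\ge2$. The infimum of $z_{k,t}/z^*$ over symmetric group problems with $m$ rows and at most $m^d$ columns lies between*
$$\frac cd\cdot\frac{\sqrt{k+t}}{m\log m}\qquad\text{and}\qquad C\log^{3/2}(2k)\,\frac{\sqrt{k+t}}m .$$
2. *On the instance of Theorem 13, closing half of the gap takes at least $c\,m^{2-k/m}/\log^3(2k)-k$ rounds of $k$-row cuts, for every $k\le m$.*
3. *On the same instance, let $k\le m/\log m$ and $k+t\le c\,m^2/\log^3m$. Then $C(k+t)\log^5m$ rounds of GMICs give a bound at least as good as $t$ rounds of all $k$-row cuts.*

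**Proof:** We have $z_{k,t}\ge\max\{z_{k,1},z_t^G\}$. Also $m^{k/2m}\le\sqrt e$ for $k\le m/\log m$. Part 2 follows by solving the bound of Theorem 13 for $t$. Parts 1 and 3 follow by comparing that bound with Theorem 6. □

Part 2 is informative even for very large $k$. For fixed $\varepsilon>0$, cuts from $(1-\varepsilon)m$ rows need at least $m^{1+\varepsilon-o(1)}$ rounds to close half of the gap. One cut from all $m$ rows closes the whole gap.

## 7 Slow convergence in the limit.

In this section we show that multi-row cuts can also be slow when the remaining gap is tiny. The example is a high-dimensional relative of the pyramid of Cook, Kannan and Schrijver [8]. We make no claim on its encoding size.

**Theorem 15** *For all large $m$ there is a rational polyhedron $P$ with $m$ integer variables and one continuous variable $z$ such that $\max z$ equals $1$ over $P$ and $0$ over its feasible points, and*

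$$\max_{P_k^t}z\ \ge\ \tfrac45\exp\!\big(-C\,t\log^3(2k)\,m^{k/m-2}\big)$$

*for all $1\le k\le m$ and $t\ge0$.*

**Proof:** By Lemma 8, nonzero vectors of $L$ and $L^*$ have length at least $\sqrt m/80$. Let $\Gamma$ be the covering radius of $L$, and let $f$ be a point at distance $\Gamma$ from $L$. Banaszczyk [2] proved that $\Gamma$ times the minimum length in $L^*$ is at most $m/2$. Thus $\sqrt m/160\le\Gamma\le40\sqrt m$.

Put $\delta=10^{-8}$. Let $Q$ be the convex hull of the lattice points within distance $(1+\delta)\Gamma$ of $f$.

Every lattice point of $Q$ is a vertex. Otherwise, such a point $v_0$ is the mean of a random vertex $v\ne v_0$, and

$$\mathbb E|v-f|^2=|v_0-f|^2+\mathbb E|v-v_0|^2\ge\Gamma^2+m/6400>(1+\delta)^2\Gamma^2 .$$

For each unit vector $e$, some $v\in L$ lies within distance $\Gamma$ of $f+\delta\Gamma e$. This point belongs to $Q$. Since $|v-f|\ge\Gamma$, it satisfies $e\cdot(v-f)\ge\delta\Gamma/2$. So $Q$ contains the ball of radius $\delta\Gamma/2$ around $f$.

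Put $r_0=\delta\Gamma/4$. Move $f$ slightly to a point with rational lattice coordinates, so that $Q$ still contains the ball of radius $5r_0/4$ around it. Define

$$P=\{(x,z):\ z\le1-\|x-f\|_{Q-f}\},$$

where $\|\cdot\|_{Q-f}$ is the gauge of $Q-f$. Then $X=L$, and the two maxima are as stated.

Let $\varphi(\tau)=1-\tau^2$ on $[0,\frac12]$ and $\varphi(\tau)=\frac54-\tau$ on $[\frac12,\frac54]$. Note that $1-\tau^2\le\varphi(\tau)\le\frac54-\tau$. With $\tau=|x-f|/r_0$, put

$$R(\theta)=\{(x,z):\ \tau\le\tfrac54,\ z\le\theta\varphi(\tau)\}.$$

Then $R(\frac45)\subseteq P$. By (6), $\rho_k\le r_0/2$ for large $m$. We show that

$$R(\theta)\subseteq P_k^t\ \Longrightarrow\ R(\theta')\subseteq P_k^{t+1},\qquad\text{where }\theta'=\theta\Big(1-\frac{4\rho_k^2}{3r_0^2}\Big).$$

Let $(\bar x,\bar z)\in R(\theta')$ have $\tau\le\frac12$. Then $\bar z\le\theta(1-\tau^2-\rho_k^2/r_0^2)$. For $|u|\le\rho_k$, the point

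$$\big(\bar x+u,\ \bar z-2\theta(\bar x-f)\cdot u/r_0^2\big)$$

has height at most $\theta(1-|\bar x+u-f|^2/r_0^2)$. So it lies in $R(\theta)$. Proposition 11 gives $(\bar x,\bar z)\in P_k^{t+1}$.

Every other point of $R(\theta')$ is a convex combination of such a point and a point of $Q\times(-\infty,0]$. The latter set lies in the convex hull of the feasible points, so it survives every round. This proves the implication. Iterating it and using (6) completes the proof. □

## 8 Conclusion.

We determined, up to logarithmic factors, the worst-case strength of $t\le m^2$ rounds of $k$-row cuts on symmetric group problems with polynomially many columns, for $k\le m/\log m$. Additional rows give a head start of about $k$ rounds of GMICs, and on the hard instances they give only a polylogarithmic gain thereafter. No new family of facets of the $k$-row group problem can change this, because Theorem 13 already allows all of them. This is a worst-case statement, and multi-row cuts can still be decisive on particular instances [3, 8].

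Three questions remain open: (1) whether the exponent $2-k/m$ in Corollary 14 is exact when $k$ is proportional to $m$, where we prove only the lower bound on the number of rounds; (2) which of the logarithmic factors are necessary; and (3) which structural properties of a problem allow the gain from additional rows to recur in every round.
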